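# Sharp Semi-local Convergence Constants of the Gauss-Type Proximal Point Method for Non-smooth Generalized Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Gauss-type proximal point algorithm for $0\in q(x)+Q(x)$, with steps at most $\eta>1$ times as long as the shortest one. The mapping $q+Q:X\rightrightarrows Y$ has closed graph and is metrically regular with constant $\kappa$. The function $q$ has a point-based approximation with quadratic error constant $c$, whose models differ by $2\xi$-Lipschitz functions. For $\theta=2\xi\kappa<1$, we ask for the largest bound on the scaled initial residual $\kappa^2c\,d(0,q(x_0)+Q(x_0))$ that guarantees convergence. We find it exactly, for all such $\eta$ and $\theta$, in the class of Hilbert spaces and in the class of Banach spaces. For fixed $\eta$ and $\theta\uparrow1$, the Hilbert constant is eventually equal to $2\eta^2/(1+\eta^2)^2$, while the Banach constant is asymptotic to $2/\ln\frac1{1-\theta}$. If only $Y$ is required to be a Hilbert space, the best constant is asymptotic to $\big(\frac{32}{27}\ln\frac1{1-\theta}\big)^{-1/2}$. Sharpness is proved by finite-dimensional examples on which the algorithm cycles.

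## Keywords

Non-smooth generalized equation, Metric regularity, Point-based approximation, Semi-local convergence, Sharp constant, Lion and man problem.

## 1. Introduction

This paper concerns the limits of semi-local convergence theory for the generalized equation

$$0\in F(x):=q(x)+Q(x).\tag{1}$$

Here $X$ and $Y$ are Banach spaces, $q:X\to Y$ is continuous but possibly non-smooth, and $Q:X\rightrightarrows Y$ has closed graph. The model goes back to Robinson [2] and includes equations, systems of inequalities and variational inequalities.

Robinson [3] replaced the linearization of $q$ by a point-based approximation $A(x,\cdot)$ and proved a theorem of Kantorovich type. Argyros [4] gave a Hölder version; see also [5, Ch. 6]. When a subproblem has many solutions, one can select a step of nearly least norm. This rule is used in convex composite optimization [6, 7, 8], and it was brought to the proximal point method in [9]. For other semi-local results on non-smooth inclusions, see [10, 11].

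The article [1] combines these two devices. For an approximation $A$ on a set $U$, put

$$D(x)=\{d\in X:\ x+d\in U,\ \ 0\in A(x,x+d)+Q(x+d)\}.$$

The Gauss-type proximal point algorithm of [1] then takes the following form.

**Algorithm 1** (G-PPA)

Step-1: Fix $\eta>1$ and $x_0\in U$, and set $k=0$.

Step-2: Stop if $0\in D(x_k)$.

Step-3: Select $d_k\in D(x_k)$ with $\|d_k\|\le\eta\,d(0,D(x_k))$.

Step-4: Set $x_{k+1}=x_k+d_k$, increase $k$ by one and go to Step-2.

The approximation in [1] has a distinctive feature. In [3, 4], the Lipschitz constant of $A(x,\cdot)-A(u,\cdot)$ tends to zero with $\|x-u\|$. In [1] it is a fixed number $2\xi$, although the error of the model is still at most $\frac c2\|x-u\|^2$. If $F$ is metrically regular with constant $\kappa$, there are therefore two scale-free parameters,

$$\theta=2\xi\kappa,\qquad h=\kappa^2c\;d(0,F(x_0)).\tag{2}$$

In this notation, assumption (b) and inequality (41) of [1, Theorem 1] confine that theorem to $\theta<2/(\eta+8)$ and $h<1/(2(\eta+5)^2)$, where it asserts linear convergence. A direct use of the Lyusternik–Graves theorem [5, 12] bounds the shortest step by $\kappa\,d(0,F(x))/(1-\theta)$. This gives the criterion

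$$h<2(1-\theta)^2/\eta^2.\tag{3}$$

We determine how far these conditions can be relaxed. For fixed $\eta$ and $\theta\uparrow1$, the answer is as follows.

| Class of spaces | Best bound on $h$ |
|---|---|
| (H) $X$ and $Y$ Hilbert | eventually equal to $2\eta^2/(1+\eta^2)^2$ |
| (M) $X$ Banach, $Y$ Hilbert | $\sim\big(\frac{32}{27}\ln\frac1{1-\theta}\big)^{-1/2}$ |
| (B) $X$ and $Y$ Banach | $\sim2\big(\ln\frac1{1-\theta}\big)^{-1}$ |

In classes (H) and (B) we obtain the exact constant for every $\eta>1$ and $\theta\in(0,1)$. Thus the factor $(1-\theta)^2$ in (3) is not needed in Hilbert spaces, while a logarithmic loss is unavoidable in general. To our knowledge, both the improved criteria and the matching examples are new.

Several ideas in the proofs are borrowed. We solve the subproblem by Nadler's iteration [13] with a slowly changing damping factor, in the manner of Browder [14] and Halpern [15]. This is a version of the lion's radial strategy in Rado's lion and man problem, and our cycling examples adapt Besicovitch's strategy for the man; see [16]. For equal speeds in a disc, Alonso, Goldstein and Reingold [17] bounded the time needed to come within distance $\varepsilon$, from above by order $\ln(1/\varepsilon)$ and from below by order $\sqrt{\ln(1/\varepsilon)}$. No result on pursuit games is assumed below.

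## 2. Notations and Preliminaries

All spaces are regarded as real. We write $\mathbb B_r(x)$ for a closed ball and use the convention $d(x,\emptyset)=\infty$.

**Definition 1: Metrically Regular Mapping:** The mapping $F$ is metrically regular on $U\times V$ with constant $\kappa>0$ if
$$d(x,F^{-1}(y))\le\kappa\,d(y,F(x))\quad\text{for all }x\in U,\ y\in V.$$

The next notion is taken from [1, Definition 7].

**Definition 2: Point-based Approximation:** A function $A:U\times U\to Y$ is a point-based approximation (PBA) of $q$ on $U$ with constants $c,\xi>0$ if, for all $x,u\in U$,

(a) $\|q(u)-A(x,u)\|\le\frac c2\|x-u\|^2$;

(b) $A(x,\cdot)-A(u,\cdot)$ is $2\xi$-Lipschitz on $U$.

We use this definition as stated. In particular, it excludes the model $q(u)+\xi(u-x)$, whose error is of first order.

Our **standing assumptions** are that $U$ is closed and convex, $F$ is metrically regular on $U\times V$ with constant $\kappa$, $A$ is a PBA of $q$ on $U$, and $\theta=2\xi\kappa<1$.

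**Definition 3: Convergence Constant:** We say that the G-PPA *succeeds* from $x_0$ if Step-3 can always be carried out and every generated sequence terminates at, or converges to, a solution of (1). For $i\in\{H,M,B\}$, let $K_i(\eta,\theta)$ be the supremum of the numbers $K$ such that $h<K$ implies success for all problems of class $(i)$ satisfying the standing assumptions with $U=X$ and $V=Y$.

Multiplying the norms of $X$ and $Y$ by $\kappa c$ and $\kappa^2c$ changes neither the algorithm nor the numbers (2). In all lemmas and proofs we therefore use the normalization

$$\kappa=c=1,\qquad 2\xi=\theta.\tag{4}$$

In [1], $q$ is also $\nu$-Lipschitz and $c=\xi+\nu$. Imposing this does not change our results, because our examples have $q=0$ and can be rescaled to any $\kappa$ and $c$.

Put $E_x=q-A(x,\cdot)$. For $x,u\in U$,

$$u-x\in D(x)\iff E_x(u)\in F(u).\tag{5}$$

Define
$$\omega(t)=\begin{cases}t^2/2,&0\le t\le\theta,\\ \theta t-\theta^2/2,&t\ge\theta.\end{cases}$$
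Then $\omega(t)\le t^2/2$, and $\omega(t)/t$ increases strictly from $0$ to $\theta$. The odd extension $\tilde\omega$ of $\omega$ satisfies $0\le\tilde\omega'\le\theta$.

**Lemma 1:** For $x\in U$, the function $E_x$ is $\theta$-Lipschitz on $U$, and $\|E_x(u)\|\le\omega(\|u-x\|)$.

**Proof:** Write $E_x=(E_x-E_u)+E_u$. Since $E_u(u)=0$, Definition 2 gives
$$\|E_x(v)-E_x(u)\|\le\theta\|v-u\|+\tfrac12\|v-u\|^2.$$
Summing over finer and finer partitions of a segment removes the quadratic term. The second assertion is (a) when $\|u-x\|\le\theta$. Otherwise, use (a) at the point of $[x,u]$ at distance $\theta$ from $x$, and the Lipschitz bound on the rest of the segment. ∎

Set
$$\Lambda=\frac1\theta\ln\frac1{1-\theta}=\int_0^1\frac{da}{1-\theta a},\qquad \Gamma=\frac1\theta\ln\frac{1+\theta}{1-\theta}=2\int_0^1\frac{da}{1-\theta^2a^2}.$$
For $r>0$ define three radii by

$$R_H(r)-\omega(R_H(r))=r,\qquad R_M(r)=\frac{8r}{\sqrt{27-32\Gamma r^2}},\qquad\int_r^{R_B(r)}\frac{dt}{\omega(t)}=\Lambda,\tag{6}$$

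with $R_M(r)=\infty$ if $32\Gamma r^2\ge27$. The first and third equations have unique solutions, since $\omega'\le\theta<1$ and $\int^\infty dt/\omega=\infty$. Each radius is at least $r$ and is continuous in $(r,\theta)$ where it is finite. Finally, put

$$\phi_i(r)=\omega(\eta R_i(r)),\qquad h_i=\sup\{r>0:\phi_i(r)<r\}.\tag{7}$$

**Lemma 2:** Where finite, $R_i(r)/r$ is non-decreasing, and $\phi_i(r)/r$ is strictly increasing with limit $0$ at $r=0$. Moreover:

(i) Each of $h_H$ and $h_B$ is infinite if and only if $\theta(1+\eta)\le1$.

(ii) $h_H\ge2\eta^2/(1+\eta^2)^2$, with equality if $\theta\ge2\eta/(1+\eta^2)$.

(iii) $h_B=8\big(\eta+\sqrt{\eta^2+4\Lambda}\big)^{-2}$ whenever the right-hand side is at most $\theta^2/2$.

(iv) For fixed $\eta$, $\liminf_{\theta\uparrow1}h_M\sqrt\Gamma\ge\sqrt{27/32}$.

**Proof:** The monotonicity of $R_i(r)/r$ follows from $r/R_H=1-\omega(R_H)/R_H$, from the formula for $R_M$, and from $R_B'=\omega(R_B)/\omega(r)\ge R_B/r$. The claim about $\phi_i(r)/r$ then follows from the behavior of $\omega(t)/t$.

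(i) For $r\ge\theta$, (6) gives $\omega(R_B)=\omega(r)/(1-\theta)$. Hence both $R_H/r$ and $R_B/r$ tend to $1/(1-\theta)$ at infinity, and $\phi_i(r)/r$ increases to $\eta\theta/(1-\theta)$.

(ii) Let $R=2/(1+\eta^2)$ and $r=R-\omega(R)$. Then
$$\phi_H(r)\le\eta^2R^2/2=R-R^2/2\le r,$$
with equalities if $\eta R\le\theta$. The middle number is $2\eta^2/(1+\eta^2)^2$.

(iii) Let $r$ be the stated number and $R=\sqrt{2r}/\eta$. Then $\eta R\le\theta$ and $2/r-2/R=\Lambda$. Thus $R=R_B(r)$ and $\phi_B(r)=r$.

(iv) For fixed $\beta\in(0,1)$ and $r=\beta\sqrt{27/(32\Gamma)}$, the ratio $R_M(r)/r$ is constant while $r\to0$. So $\phi_M(r)<r$ for $\theta$ near $1$. ∎

## 3. Convergence Analysis of the G-PPA

The following lemma replaces the Lyusternik–Graves bound $r/(1-\theta)$ on the shortest step.

**Lemma 3:** Let the spaces belong to class $(i)$. Suppose that $r>0$, $d(0,F(x))\le r$ and $R=R_i(r)<\infty$. Suppose also that $\mathbb B_{R'}(x)\subseteq U$ and $\mathbb B_{r'}(0)\subseteq V$ for some $R'>R$ and $r'>\max\{r,\omega(R)\}$. Then $d(0,D(x))\le R$.

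**Proof:** Take $x=0$ and write $E=E_x$. We may assume that some $\bar y\in F(0)$ has $\|\bar y\|\le r$, and that the following lifting property holds:

$$u\in U,\ y\in F(u),\ y'\in V\ \Longrightarrow\ \text{there is }u'\in F^{-1}(y')\text{ with }\|u'-u\|\le\|y'-y\|.\tag{8}$$

Indeed, replace the regularity constant $1$ by $\mu>1$ and normalize again. Both properties then hold, with $(\mu^3r,\mu\theta)$ in place of $(r,\theta)$. The strict inequalities in the hypotheses persist for $\mu$ near $1$, and the conclusion passes to the limit $\mu\downarrow1$. We also decrease $R'$ so that $\omega(R')\le r'$.

It suffices to prove the following for each $T\in(R,R')$:

$$\inf\{\|E(u)-y\|:\ \|u\|\le T,\ y\in F(u)\}=0.\tag{9}$$

To see this, take such a pair with $\varepsilon=\|E(u)-y\|\le(1-\theta)(R'-T)$. Apply (8) repeatedly, each time taking for $y'$ the value of $E$ at the current point. The steps have lengths at most $\varepsilon,\theta\varepsilon,\theta^2\varepsilon,\dots$, so the points stay in $\mathbb B_{R'}(0)$ and converge. Since the graph is closed, the limit $u^*$ satisfies $E(u^*)\in F(u^*)$, and $\|u^*\|\le T+\varepsilon/(1-\theta)$. Now use (5), and let $\varepsilon\downarrow0$ and $T\downarrow R$.

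Fix $T$, take a large integer $N$ and put $a_n=n/N$. In a Hilbert space we shall use the identity

$$\|a'p'-ap\|^2=aa'\|p'-p\|^2+(a'-a)\big(a'\|p'\|^2-a\|p\|^2\big).\tag{10}$$

*Class (H).* Let $P$ be the metric projection onto $\mathbb B_R(0)$, and put $g(v)=E(Pv)-\bar y$. Then $g$ is non-expansive and $\|g\|\le\omega(R)+r=R$. Start from $u_0=0$ and $z_0=0$. For $0\le n<N$ set
$$v_n=u_n/a_{n+1},\qquad z_{n+1}=a_{n+1}g(v_n),\qquad s_n=\|z_{n+1}-z_n\|,$$
and use (8) to choose $u_{n+1}\in F^{-1}(\bar y+z_{n+1})$ with $\|u_{n+1}-u_n\|\le s_n$. The target is a convex combination of $\bar y$ and $E(Pv_n)$, so it lies in $V$.

We show by induction that

$$Ns_n^2\le C_n:=a_{n+1}\big(\|g(v_n)\|^2-\|v_n\|^2\big).\tag{11}$$

This implies $\|u_n\|\le\|v_n\|\le R$, which justifies the choice of $u_{n+1}$. For $n=0$, (11) is an equality. For $n\ge1$, apply (10) to both differences
$$z_{n+1}-z_n=a_{n+1}g(v_n)-a_ng(v_{n-1}),\qquad u_n-u_{n-1}=a_{n+1}v_n-a_nv_{n-1},$$
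and subtract. Since $g$ is non-expansive,
$$s_n^2-s_{n-1}^2\le s_n^2-\|u_n-u_{n-1}\|^2\le(C_n-C_{n-1})/N.$$
This proves (11).

Now take $u=u_{N-1}=v_{N-1}$ and $y=\bar y+z_{N-1}\in F(u)$. Then $\|u\|\le R$ and $\|E(u)-y\|=s_{N-1}\le R/\sqrt N$. Hence (9) holds.

*A common construction for classes (B) and (M).* By (8) there is $u_0\in F^{-1}(0)$ with $\|u_0\|\le r$. Put $y_0=0$, $\tau_0=r$ and $s_{-1}=0$. Set
$$y_{n+1}=a_{n+1}E(u_n),\qquad s_n=\|y_{n+1}-y_n\|,\qquad\tau_{n+1}=\tau_n+s_n,$$
and choose $u_{n+1}\in F^{-1}(y_{n+1})$ with $\|u_{n+1}-u_n\|\le s_n$. Stop at the first index $p$ for which $p=N$ or $\tau_p>T$.

For $n<p$ we have $\|u_n\|\le\tau_n\le T$, so (8) applies. Lemma 1 gives

$$s_n\le\omega(\tau_n)/N+\theta a_ns_{n-1},\qquad\text{and hence}\qquad s_n\le\frac{\omega(T)}{(1-\theta)N}.\tag{12}$$

If $\tau_p\le T$, then $p=N$ and $\|E(u_{N-1})-y_{N-1}\|=s_{N-1}=O(1/N)$. Thus (9) follows unless $\tau_p>T$ for all large $N$. Assume the latter. By (12), for every continuous function $\lambda$ on $[r,T]$,

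$$\sum_{n<p}\lambda(\tau_n)s_n\longrightarrow\int_r^T\lambda(t)\,dt\qquad(N\to\infty).\tag{13}$$

We derive a contradiction in each class.

*Class (B).* Let $w_n=\big((1-\theta a_n)\,\omega(\tau_n)\big)^{-1}$. Multiplying the first inequality of (12) by $w_n$ and summing, we get
$$\sum_{n<p}(w_n-\theta a_{n+1}w_{n+1})\,s_n\le\sum_{n<N}\frac1{N(1-\theta a_n)}\le\Lambda.$$
By (12), $w_{n+1}=w_n+O(1/N)$ uniformly in $n$. The coefficient of $s_n$ is therefore $1/\omega(\tau_n)+O(1/N)$. Now (13) gives $\int_r^Tdt/\omega\le\Lambda$, contrary to $T>R_B(r)$.

*Class (M).* Put $B_n=a_{n+1}\|E(u_n)\|^2$ and $B_{-1}=0$. Identity (10) in $Y$ yields
$$s_n^2\le\theta^2a_na_{n+1}s_{n-1}^2+(B_n-B_{n-1})/N.$$
Let $\alpha_n=N\big(1-\theta^2\min\{1,a_{n+1}a_{n+2}\}\big)$. Summing the last inequality, and recognizing a Riemann sum, we obtain

$$\sum_{j\le n}\alpha_js_j^2\le B_n\le\frac{\tau_n^4}4\quad(n<p),\qquad\qquad\sum_{n<N}\frac1{\alpha_n}\longrightarrow\frac\Gamma2.\tag{14}$$

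Let $t_*=4r/3$, which is less than $R_M(r)$, and let $\lambda(t)=\max\{t,t_*\}^{-3}$. By (14),
$$\sum_{n<p}\lambda(\tau_n)^2\alpha_ns_n^2=\int_{t_*}^\infty6t^{-7}\sum_{n<p,\ \tau_n\le t}\alpha_ns_n^2\;dt\le\int_{t_*}^\infty\frac32\,t^{-3}\,dt=\frac3{4t_*^2}.$$
Sum the inequalities $2\lambda(\tau_n)s_n\le1/\alpha_n+\lambda(\tau_n)^2\alpha_ns_n^2$ and use (13). The result is
$$\frac3{2t_*^2}-\frac1{T^2}=2\int_r^T\lambda(t)\,dt\le\frac\Gamma2+\frac3{4t_*^2}.$$
Thus $T^{-2}\ge27/(64r^2)-\Gamma/2=R_M(r)^{-2}$, contrary to $T>R_M(r)$. ∎

**Remark 1:** The same proof gives a stability estimate of independent interest. Let $F$ have closed graph and be metrically regular on $X\times Y$ with constant $\kappa$. Let $E$ be $(\theta/\kappa)$-Lipschitz with $\|E\|\le\varepsilon$. Then the distance from any zero of $F$ to the zero set of $F-E$ is at most
$$\kappa\varepsilon\ \text{ in class (H)},\qquad\kappa\varepsilon\sqrt{\Gamma/2}\ \text{ in class (M)},\qquad\kappa\varepsilon\Lambda\ \text{ in class (B)},$$
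in place of the usual $\kappa\varepsilon/(1-\theta)$. To obtain this, scale to $\kappa=1$, take $r=0$ and replace $\omega$ by the constant $\varepsilon$. In class (M), finish by applying the Cauchy–Schwarz inequality to (14), where now $B_n\le\varepsilon^2$.

We can now state the semi-local convergence theorem.

**Theorem 1:** Let the standing assumptions hold in spaces of class $(i)$, and let the number $h$ in (2) satisfy $0<h<h_i$. Suppose that $\mathbb B_{\sigma/(\kappa c)}(x_0)\subseteq U$ and $\mathbb B_{\varrho/(\kappa^2c)}(0)\subseteq V$, where
$$\sigma>\frac{\eta R_i(h)}{1-\phi_i(h)/h},\qquad\varrho>h.$$
Then the G-PPA succeeds from $x_0$, and every infinite sequence it generates converges Q-quadratically.

**Proof:** Normalize as in (4). Put $r_0=h$ and $r_{k+1}=\phi_i(r_k)$. By Lemma 2,
$$r_{k+1}\le\frac{\phi_i(h)}h\,r_k,\qquad R_i(r_k)\le\frac{R_i(h)}h\,r_k.$$
Hence $\eta\sum_kR_i(r_k)<\sigma$. We show by induction that
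$$d(0,F(x_k))\le r_k,\qquad\|x_k-x_0\|\le\eta\sum_{j<k}R_i(r_j).$$
Both statements hold for $k=0$. If they hold for $k$, then Lemma 3 applies at $x_k$, because $\omega(R_i(r_k))\le r_{k+1}<\varrho$. So $d(0,D(x_k))\le R_i(r_k)$.

If $0\in D(x_k)$, then $x_k$ solves (1). Otherwise $d(0,D(x_k))>0$, since $D(x_k)$ is closed, and Step-3 is possible because $\eta>1$. Every admissible step satisfies $\|d_k\|\le\eta R_i(r_k)$. By (5) and Lemma 1,
$$d(0,F(x_{k+1}))\le\omega(\|d_k\|)\le r_{k+1}.$$
This completes the induction.

An infinite sequence is therefore Cauchy, and its limit $x^*$ solves (1) since $F$ has closed graph. Lemma 3 at $x_{k+1}$, with $r=\omega(\|d_k\|)$, gives
$$\|d_{k+1}\|\le\frac{\eta R_i(h)}{2h}\|d_k\|^2.$$
It follows that $\|x_k-x^*\|/\|d_k\|\to1$, so the convergence is Q-quadratic. ∎

If $h=0$, then $x_0$ already solves (1). Thus $K_i\ge h_i$ in all three classes.

We turn to the examples. The idea is that a point $y\in F(u)$ pursues the model error $E(u)$, while $u$ moves along a tree and chooses branches on which $E(u)$ escapes.

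Let $0<h<R$, and let $m:[h,R]\to(0,\infty)$ be $\theta$-Lipschitz. Assume that

$$\omega(\eta R)\ge h,\qquad\int_h^R\frac{dt}{m(t)}<\Lambda.\tag{15}$$

Put $t_0=0$, and divide $[h,R]$ by points $h=t_1<\dots<t_N=R$ into intervals of equal length $\Delta$. Fix $N$ so large that $\theta\Delta<\min m$ and

$$\prod_{k=2}^N\Big(1-\frac{\theta\Delta}{m(t_k)}\Big)>1-\theta.\tag{16}$$

This is possible because the product tends to $\exp\big(-\theta\int_h^Rdt/m\big)$, and $e^{-\theta\Lambda}=1-\theta$. Define
$$\gamma_k=\frac{m(t_{k+1})-\theta\Delta}{m(t_k)}\in(0,1],\qquad1\le k<N.$$

**Lemma 4:** With these data, let $Y$ be a finite-dimensional normed space. Suppose that for each $\epsilon\in\{\pm1\}^N$ and $1\le k\le N$ we are given $v_k\in Y$ and $f_k\in Y^*$ of norm one, depending only on $\epsilon_1,\dots,\epsilon_k$. Define a continuous path $Z_\epsilon:[0,R]\to Y$ by
$$Z_\epsilon(t)=\frac{m(h)}{\omega(h)}\,\omega(t)\,v_1\ \text{ on }[0,h],\qquad Z_\epsilon'=\theta v_k\ \text{ on }(t_{k-1},t_k),\ k\ge2.$$
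Assume that

(E1) $f_k(v_k)=1$, and $v_1=\epsilon_1e$ for a fixed vector $e$;

(E2) for $k<N$, $\gamma_kf_k$ is a convex combination of the two values of $f_{k+1}$ given by $\epsilon_{k+1}=\pm1$;

(E3) $f_k(Z_\epsilon(t_k))=m(t_k)$;

(E4) $\|Z_\epsilon(t)\|\le\omega(t)$ on $[0,R]$.

Then, for some $n$, there is a problem from $X=\ell_1^n$ to $Y$ that satisfies (4) and the standing assumptions with $U=X$ and $V=Y$, and on which the G-PPA has a cycle of length two with $d(0,F(x_0))\le h$. Here $q=0$, and $\operatorname{gph}Q$ is a finite union of convex polyhedra.

**Proof:** By (E4), $m(h)\le\omega(h)$, so every $Z_\epsilon$ is $\theta$-Lipschitz.

*The tree and the error function.* Let $X_0$ be the $\ell_1$ space with one basis vector for each non-empty word of at most $N$ signs. Let $p_\epsilon:[0,R]\to X_0$ start at $0$ and have, on $(t_{k-1},t_k)$, the basis vector of the word $(\epsilon_1,\dots,\epsilon_k)$ as its velocity. If $p_\epsilon$ and $p_{\epsilon'}$ agree exactly up to time $b$, then so do $Z_\epsilon$ and $Z_{\epsilon'}$ at least up to that time. Therefore

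$$\|Z_\epsilon(t)-Z_{\epsilon'}(t')\|\le\theta\max\{|t-t'|,\ t+t'-2b\}=\theta\,\|p_\epsilon(t)-p_{\epsilon'}(t')\|.\tag{17}$$

We use an explicit form of the fact that trees are non-expansive retracts [18]. Given $u\in X_0$, choose a nearest leaf $p_\epsilon(R)$ and set
$$t=\max\{0,\ R-\|u-p_\epsilon(R)\|\},\qquad E(u)=Z_\epsilon(t).$$
For a second point $u'$ we have $|t-t'|\le\|u-u'\|$. Also $t+t'-2b\le\|u-u'\|$. If $t,t'>0$, this is the triangle inequality, since the two leaves are $2(R-b)$ apart. Otherwise it follows from the bound on $|t-t'|$.

By (17), $E$ is well defined and $\theta$-Lipschitz. Since $t\le\|u\|$, we have $\|E(u)\|\le\frac12\|u\|^2$. Moreover $E(p_\epsilon(t))=Z_\epsilon(t)$.

*The set-valued mapping.* Put $b_1=0$ and $b_{k+1}=\gamma_kb_k+\Delta$. Let the graph of $F_0:X_0\rightrightarrows Y$ be the union, over all $\epsilon$ and $k$, of the sets $\{p_\epsilon(R)\}\times Y$ and

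$$\{(p_\epsilon(t),y):\ t_{k-1}\le t\le t_k,\ \ f_k(y)\le b_k-(t_k-t)\}.\tag{18}$$

These are closed convex polyhedra. By (E1), $\pm he\in F_0(0)$.

Let $y\in F_0(u)$ and $y'\in Y$. Move $y$ straight to $y'$ at unit speed, and at the same time move $u$ away from the root at unit speed. Since $\|f_k\|=1$, the inequality in (18) persists along an edge. At time $t_k<R$, condition (E2) provides a sign $\epsilon_{k+1}$ for which the current $y$ satisfies
$$f_{k+1}(y)\le\gamma_kf_k(y)\le b_{k+1}-\Delta.$$
We continue on that edge. If $u$ reaches a leaf, it stays there. We end at a point of $F_0^{-1}(y')$ within distance $\|y'-y\|$ of the initial $u$. Thus $F_0$ is metrically regular on $X_0\times Y$ with constant $1$.

*Absence of short steps.* The numbers $\beta_k=b_k/m(t_k)$ satisfy $\beta_1=0$ and
$$1-\theta\beta_{k+1}=(1-\theta\beta_k)\Big(1-\frac{\theta\Delta}{m(t_{k+1})}\Big).$$
By (16), $b_k<m(t_k)$ for all $k$. For $t\in[t_{k-1},t_k]$, (E3) now gives
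$$f_k(Z_\epsilon(t))\ge m(t_k)-\theta(t_k-t)>b_k-(t_k-t).$$
Hence $E(u)\in F_0(u)$ holds only at the leaves, which have norm $R$.

*The cycle.* Choose $L>0$ with $\omega(L)=h$. By (15), $L\le\eta R$. Let $X=X_0\times\mathbb R$ with the sum norm, and let $q=0$. Put $Q(u,s)=F_0(u)$ for $s\in\{0,L\}$, and $Q(u,s)=\emptyset$ otherwise. This mapping is again metrically regular with constant $1$.

Let $x_0=(0,0)$ and $x_1=(0,L)$. Define $A(x,\cdot)=-E_x$, where
$$E_{x_0}(u,s)=E(u)+\tilde\omega(s)e,\qquad E_{x_1}(u,s)=E(u)+\tilde\omega(s-L)e,$$
and $E_x=0$ for all other $x$. Condition (a) of Definition 2 follows from the quadratic bounds on $E$ and $\tilde\omega$. Each $E_x$ is $\theta$-Lipschitz, and so is $E_{x_0}-E_{x_1}$, because $0\le\tilde\omega'\le\theta$. This gives (b).

We have $E_{x_0}(x_1)=he\in Q(x_1)$ and $E_{x_1}(x_0)=-he\in Q(x_0)$. So the steps from $x_0$ to $x_1$ and back both solve their subproblems. Any element of $D(x_0)$ or $D(x_1)$ either keeps $s$ fixed and has norm $R$, or changes $s$ and has norm at least $L$. Since $L\le\eta\min\{R,L\}$, both steps are admissible. ∎

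Our main theorem follows.

**Theorem 2:** For all $\eta>1$ and $\theta\in(0,1)$,
$$K_H(\eta,\theta)=h_H\qquad\text{and}\qquad K_B(\eta,\theta)=h_B,$$
where $h_H$ and $h_B$ are given by (6) and (7). For fixed $\eta>1$,
$$\lim_{\theta\uparrow1}K_M(\eta,\theta)\sqrt{\ln\tfrac1{1-\theta}}=\sqrt{\tfrac{27}{32}}.$$
The examples proving sharpness use $X=Y=\mathbb R$ in class (H), finite-dimensional spaces in class (B), and $X=\ell_1^n$ with the Euclidean plane as $Y$ in class (M).

**Proof:** Note that $\Gamma\sim\Lambda\sim\ln\frac1{1-\theta}$ as $\theta\uparrow1$. By Theorem 1 and Lemma 2(iv), it remains to bound the constants from above. There is nothing to prove in classes (H) and (B) if $h_i=\infty$.

*Class (H).* Let $h=h_H<\infty$, $R=R_H(h)$ and $L=\eta R$, so that $\omega(L)=h$. With $b=L/2-h$, define on $\mathbb R$

$$q=0,\qquad Q(u)=\{u-b,\ u+b\},\qquad A(x,u)=-\tilde\omega(u-x).\tag{19}$$

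The mapping $Q$ is metrically regular with constant $1$, and $A$ is a PBA with $c=1$ and $2\xi=\theta$. The function $\psi(d)=d-\tilde\omega(d)$ is an odd increasing bijection, and $D(x)=\{\psi^{-1}(\pm b-x)\}$.

Since $\psi(R)=h$ and $\psi(L)=L-h$, we get $D(-L/2)=\{R,L\}$ and $D(L/2)=\{-R,-L\}$. The algorithm may therefore alternate between $-L/2$ and $L/2$, where the residual is $h$. Hence $K_H\le h_H$.

*Class (B).* Let $h>h_B$. Then $\omega(\eta R_B(h))>h$, so (15) holds with $m=\omega$ and $R$ slightly smaller than $R_B(h)$. Put $w_1=1$ and $w_{k+1}=\gamma_kw_k$. On $Y=\mathbb R^N$, with standard basis $(e_k)$, define
$$\|y\|=\max_{1\le k\le N}\,w_k\sum_{j\le k}|y_j|,\qquad v_k=\frac{\epsilon_ke_k}{w_k},\qquad f_k(y)=w_k\sum_{j\le k}\epsilon_jy_j.$$
The weights are non-increasing, so $\|v_k\|=\|f_k\|=f_k(v_k)=1$. The average of the two values of $f_{k+1}$ is $\gamma_kf_k$. This gives (E1) and (E2). Condition (E3) holds for $k=1$, and it follows in general from

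$$f_{k+1}(Z_\epsilon(t_{k+1}))=\gamma_km(t_k)+\theta\Delta=m(t_{k+1}).\tag{20}$$

Condition (E4) is clear on $[0,h]$. Let $t\in[t_{k-1},t_k]$ with $k\ge2$, and consider the $j$-th term of the maximum defining $\|Z_\epsilon(t)\|$. It equals $\omega(t_j)$ if $j<k$. It equals $\omega(t_k)-\theta(t_k-t)$ if $j=k$, and it is no larger than this if $j>k$. All these numbers are at most $\omega(t)$.

Lemma 4 gives $K_B\le h$, and we let $h\downarrow h_B$.

*Class (M).* Fix $\beta>1$ and put
$$h=\beta\sqrt{\frac{27}{32\Lambda}},\qquad R=\sqrt{2h},\qquad t_*=\frac{4h}3,\qquad m(t)=\frac{\max\{t,t_*\}^3}{2\beta}.$$
For $\theta$ near $1$ we have $h<R\le\theta$ and $\omega(R)=h$, and $m$ is $\theta$-Lipschitz on $[h,R]$. Moreover
$$\int_h^\infty\frac{dt}{m(t)}=\frac{27\beta}{32h^2}=\frac\Lambda\beta<\Lambda,$$
so (15) holds.

In the Euclidean plane take $v_1=\epsilon_1e$ for a unit vector $e$, and $f_k=\langle v_k,\cdot\rangle$. Suppose that $v_1,\dots,v_k$ are defined and (E3) holds for $k$. The line
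$$\{v:\ \langle v,Z_\epsilon(t_k)\rangle=\gamma_km(t_k)\}$$
passes through the point $\gamma_kv_k$ of the closed unit disc. Let the two values of $v_{k+1}$ be the endpoints, possibly equal, of the chord it cuts. Then (E1) and (E2) hold, and so does (20), which gives (E3).

It remains to check (E4). On $(t_{k-1},t_k)$ with $k\ge2$,
$$\frac d{dt}\|Z_\epsilon(t)\|^2=2\theta\big(m(t_k)-\theta(t_k-t)\big)\le2m(t).$$
The integral $\int_h^t\max\{s,t_*\}^3ds$ equals $t^4/4$ for $t\ge t_*$. For $t\le t_*$ it is the tangent line to $t^4/4$ at $t_*$. Therefore
$$\|Z_\epsilon(t)\|^2\le m(h)^2+\frac{t^4}{4\beta}\qquad(h\le t\le R).$$
Since $m(h)^2=O(h^6)$, the right-hand side is at most $t^4/4=\omega(t)^2$ when $\theta$ is near $1$. In particular $m(h)\le\omega(h)$, so (E4) also holds on $[0,h]$.

Lemma 4 gives $K_M\le\beta\sqrt{27/(32\Lambda)}$ for all $\theta$ near $1$. As $\beta>1$ is arbitrary, the proof is complete. ∎

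**Corollary 1:** Let $\eta>1$ and $\theta\in(0,1)$.

(a) In each of the three classes, $K_i=\infty$ if and only if $\theta\le1/(1+\eta)$.

(b) $K_H\ge2\eta^2/(1+\eta^2)^2$, with equality for $\theta\ge2\eta/(1+\eta^2)$.

(c) For fixed $\eta$ and $\theta$ sufficiently near $1$,
$$K_B=\frac8{\big(\eta+\sqrt{\eta^2+4\Lambda}\big)^2}\sim\frac2{\ln\frac1{1-\theta}}.$$

**Proof:** The classes are nested, so $K_B\le K_M\le K_H$. Now combine Theorem 2 with Lemma 2. ∎

## 4. Numerical Test

We illustrate the Hilbert threshold in one dimension.

**Example 1:** Let $\eta=2$, $\theta=0.9$ and $\kappa=c=1$, so that $K_H=0.32$. Consider (19) with $b=0.08$. The G-PPA can cycle from $x_0=-0.4$, where $h=0.32$. It succeeds from $x_0=-0.39$, where $h=0.31$.

**Solution:** The first claim is the example in the proof of Theorem 2, and the second follows from Theorem 1. At the points visited, the two elements of $D(x)$ are
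$$\operatorname{sign}(w)\big(1-\sqrt{1-2|w|}\big),\qquad w=\pm0.08-x.$$
Table 1 shows the iterates when the longest admissible step is always taken.

**Table 1:** Iterates at and just below the threshold

| $k$ | $x_k$ | $d(0,F(x_k))$ | $x_k$ | $d(0,F(x_k))$ |
|---|---|---|---|---|
| 0 | −0.4 | 0.32 | −0.3900 | 0.3100 |
| 1 | 0.4 | 0.32 | 0.3651 | 0.2851 |
| 2 | −0.4 | 0.32 | −0.3034 | 0.2234 |
| 3 | 0.4 | 0.32 | −0.0472 | 0.0328 |
| 4 | −0.4 | 0.32 | −0.0806 | 0.0006 |
| 5 | 0.4 | 0.32 | −0.0800 | 0.0000 |

Table 2 compares criterion (3) with the exact constants. For $\eta=2$, the theorem of [1] requires $\theta<0.2$ and covers none of these cases.

**Table 2:** Bounds on $h$ for $\eta=2$

| $\theta$ | Criterion (3) | $K_B$ | $K_H$ |
|---|---|---|---|
| 0.9 | $5\cdot10^{-3}$ | 0.2401 | 0.32 |
| 0.99 | $5\cdot10^{-5}$ | 0.1753 | 0.32 |
| 0.999 | $5\cdot10^{-7}$ | 0.1375 | 0.32 |

## 5. Concluding Remarks

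For the point-based approximation of [1], with $\eta>1$ and $2\xi\kappa<1$, we have found the best semi-local convergence constant of the G-PPA in the Hilbert and Banach classes. When only $Y$ is a Hilbert space, we have found its exact asymptotics as $2\xi\kappa\uparrow1$. Throughout, $\kappa$ is the regularity constant of $q+Q$ itself, rather than that of a single model $A(x_0,\cdot)+Q$.

These are worst-case constants over classes of spaces, and the dimensions in Lemma 4 depend on the parameters. We have not determined $K_M$ for every fixed $\theta$, the behavior at the endpoint $h=h_B$, or the constant when only $X$ is a Hilbert space.

## REFERENCES

1. "Convergence analysis of generalized non-smooth equations using Gauss-type proximal point method" (the article under discussion).

2. Robinson, S.M., 1979, "Generalized equations and their solutions, part I: basic theory", Math. Programming Stud., Vol. 10, pp. 128–141.

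3. Robinson, S.M., 1994, "Newton's method for a class of nonsmooth functions", Set-Valued Analysis, Vol. 2, pp. 291–305.

4. Argyros, I.K., 2007, "On a non-smooth version of Newton's method based on Hölderian assumptions", Int. J. Comput. Math., Vol. 84, pp. 1747–1756.

5. Dontchev, A.L. & Rockafellar, R.T., 2009, "Implicit Functions and Solution Mappings", Springer, New York.

6. Burke, J.V. & Ferris, M.C., 1995, "A Gauss–Newton method for convex composite optimization", Math. Programming, Vol. 71, pp. 179–194.

7. Li, C. & Ng, K.F., 2007, "Majorizing functions and convergence of the Gauss–Newton method for convex composite optimization", SIAM J. Optim., Vol. 18, pp. 613–642.

8. Ferreira, O.P., Gonçalves, M.L.N. & Oliveira, P.R., 2011, "Convergence of the Gauss–Newton method for convex composite optimization under a majorant condition", arXiv:1107.3796.

9. Rashid, M.H., Wang, J.H. & Li, C., 2013, "Convergence analysis of Gauss-type proximal point method for metrically regular mappings", J. Nonlinear Convex Anal., Vol. 14, pp. 627–635.

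10. Rashid, M.H. & Yuan, Y.X., 2020, "Metrically regular mappings and its application to convergence analysis of a confined Newton-type method for nonsmooth generalized equations", Science China Mathematics, Vol. 63, pp. 39–60.

11. Roubal, T., 2026, "On semilocal convergence of a semismooth* Newton method", arXiv:2611.32177.

12. Dontchev, A.L. & Hager, W.W., 1994, "An inverse mapping theorem for set-valued maps", Proc. Amer. Math. Soc., Vol. 121, pp. 481–489.

13. Nadler, S.B., 1969, "Multi-valued contraction mappings", Pacific J. Math., Vol. 30, pp. 475–488.

14. Browder, F.E., 1967, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces", Arch. Rational Mech. Anal., Vol. 24, pp. 82–90.

15. Halpern, B., 1967, "Fixed points of nonexpanding maps", Bull. Amer. Math. Soc., Vol. 73, pp. 957–961.

16. Littlewood, J.E., 1953, "A Mathematician's Miscellany", Methuen, London.

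17. Alonso, L., Goldstein, A.S. & Reingold, E.M., 1992, "'Lion and man': upper and lower bounds", ORSA J. Comput., Vol. 4, pp. 447–452.

18. Kirk, W.A., 1998, "Hyperconvexity of $\mathbb R$-trees", Fund. Math., Vol. 156, pp. 67–72.
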